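# Optimizing Certified Robustness over Reasoning Components via the Quantum Adversary Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing-reasoning pipeline passes the outputs of neural sensors to a Markov logic network (MLN). Existing methods certify a given MLN. However, many MLNs encode the same knowledge, and we ask how robust the best of them is. For rules defined on all attribute vectors, we prove that the smallest certified error lies between $\rho/(1+2\rho)$ and $\rho/(1+\rho)$, where $\rho$ is the spectral radius of an explicit matrix. For monotone rules we determine it exactly. For every knowledge base $f$, we construct an MLN that tolerates sensor errors of order $1/\mathrm{Adv}(f)$, where $\mathrm{Adv}$ is the quantum adversary bound. This can be quadratically better than the plain encoding of the rule. Finally, when the sensors are accurate only on average, we show that $\mathrm{Adv}(f)/2$ is asymptotically the optimal error amplification over *all* reasoning components, and that MLNs can be almost quadratically worse.

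## 1 Introduction

Certified defenses such as randomized smoothing [6] bound how far an adversary can move the output of a neural network. Yang et al. [1] combine many such networks, called *sensors*, with an MLN that encodes domain knowledge. They prove that certifying the MLN is hard in general, and they bound its output using an inference oracle. Later work has made certification more scalable [3, 4, 5].

These certificates take the reasoning component as given, and [1] treats its interior weights as hyperparameters. But knowledge only says which label belongs to which combination of attributes. It does not determine the MLN, and the choice matters.

For example, let the label be the conjunction of 25 attributes. If we write this as a hard rule, the prediction is certified only while sensor errors stay below about $0.027$. We will see that another MLN for the same rule tolerates all errors below $1/6$, and that no MLN has a larger threshold, whatever its rules, weights and interior variables.

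We study this design problem through three questions.

*1. How robust can an MLN for a given rule be?* (Sections 3 and 4.1) We characterize the optimum by the spectral radius of a nonnegative matrix built from the sensitive attributes of the rule. An MLN of polynomial size comes close to the optimum.

*2. How much can be gained over the plain encoding?* (Sections 4.2 and 4.3) The plain encoding tolerates errors of order $1/s$, where $s$ is the sensitivity of the rule. We show that any knowledge base with a $k$-query quantum algorithm has an ordinary MLN that tolerates errors of order $1/k$. A formula of size $L$ gives order $1/\sqrt L$. The gain is never more than quadratic, and for read-once formulas the sensor errors add exactly in quadrature.

*3. Are MLNs the best reasoning components when sensors are sometimes wrong?* (Section 5) We bound only the expected loss of each sensor and allow arbitrary correlations. The adversary bound then characterizes the best reasoning component. MLNs do not always attain it, and we determine the exponent of the worst gap.

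Section 2 sets up the problem, and Section 6 discusses earlier work. Longer proofs are in the appendices.

## 2 Robust Reasoning for a Given Knowledge Base

### 2.1 Knowledge Bases and Certified Error

A *knowledge base* is a nonconstant function $f:D\to\{0,1\}$. The set $D\subseteq\{0,1\}^n$ contains the admissible attribute vectors, or *worlds*, and $f$ gives their labels. We call $f$ *total* if $D=\{0,1\}^n$. We write $x^T$ for $x$ with the coordinates in $T$ flipped, and $x^i$ for $x^{\{i\}}$.

The sensors output a *reading* $p\in(0,1)^n$. A *reasoning component* is any map $R:(0,1)^n\to[0,1]$. If the true world is $x$, we describe the reading by its *error odds* $t$, and define

$$t_i=\frac{|p_i-x_i|}{1-|p_i-x_i|},\qquad \mathrm{err}_R(x,t)=|R(p)-f(x)|.$$

A sensing certificate $|p_i-x_i|\le C_i<1/2$ says that $t_i\le\delta_i:=C_i/(1-C_i)$.

**Definition 1 (Certified error).** For $\delta\in(0,1)^n$, let

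$$\mathcal E_\delta(R)=\sup\{\mathrm{err}_R(x,t):x\in D,\ 0<t\le\delta\}.$$

Let $\mathrm{OPT}_\delta(f)$ be the infimum of $\mathcal E_\delta$ over all MLNs. A scalar $\delta$ means that all $\delta_i$ are equal. The *tolerance* of $R$ is the supremum of the scalars $\delta$ with $\mathcal E_\delta(R)\le1/3$.

The constant output $1/2$ shows that $\mathrm{OPT}_\delta\le1/2$.

### 2.2 MLNs as Weighted Worlds

As in [1], sensor $i$ enters the MLN through an interface factor of weight $\log[p_i/(1-p_i)]$, and the output is the marginal of a query variable $v$. Hard rules are allowed. Summing out the other interior variables gives

$$R(p)=\frac{\sum_y a_1(y)\mu_p(y)}{\sum_y w(y)\mu_p(y)},\qquad \mu_p(y)=\prod_ip_i^{y_i}(1-p_i)^{1-y_i}.$$

Here $a_b(y)\ge0$ is the total interior weight of interface assignment $y$ with $v=b$, and $w=a_0+a_1$ is not identically zero. Conversely, every such pair $(a_0,a_1)$ comes from an MLN.

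For a vector of odds, write $t^T=\prod_{i\in T}t_i$. Put $Z_b^x(t)=\sum_Ta_b(x^T)\,t^T$. For $x\in D$, define the good, bad and total weights

$$G_x=Z^x_{f(x)},\qquad B_x=Z^x_{1-f(x)},\qquad W_x=G_x+B_x.$$

Then $\mathrm{err}(x,t)=B_x(t)/W_x(t)$. If $t'$ is $t$ with coordinate $i$ set to zero, then

$$Z_b^x(t)=Z_b^x(t')+t_iZ_b^{x^i}(t').\tag{1}$$

For total $f$, let $M_{f,w}$ be the MLN with the hard rule $v=f(y)$ and weight $w(y)$ on assignment $y$. The *plain encoding* is $M_{f,1}$. It computes the usual weighted model count of the rule [7].

**Why keep the interface fixed?** It is part of the pipeline of [1]. Scaling the interface weights by $\beta$ replaces $\delta_i$ by $\delta_i^\beta$, so our results cover that variant too. Rounding the sensors would remove all error under Definition 1. It stops being optimal once sensors can be wrong, which is the setting of Section 5.

### 2.3 Complexity Measures

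For $x\in D$, the *sensitive set* is $S(x)=\{i:x^i\in D,\ f(x^i)\ne f(x)\}$. We put $S(x)=\emptyset$ outside $D$. The *sensitivity* is $s(f)=\max_x|S(x)|$.

**Definition 2 (Flip matrix).** The $2^n\times2^n$ matrix $N_\delta$ has entries $N_\delta[x,x^T]=\delta^T$ for $\emptyset\ne T\subseteq S(x)$, and zeros elsewhere. Its spectral radius is $\rho_\delta$.

Keeping only the entries with $|T|=1$ gives a symmetric matrix $A_\delta\le N_\delta$. For scalar $\delta$, its norm is $\delta\lambda(f)$, where $\lambda(f)\ge\sqrt{s(f)}$ is the *spectral sensitivity* [11, 12].

**Definition 3 (Adversary bound [8, 9, 10]).** A *weight scheme* is a function $\gamma:D\times[n]\to[0,\infty)$ such that

$$\sum_{i:\,x_i\ne y_i}\sqrt{\gamma(x,i)\gamma(y,i)}\ge1\qquad\text{whenever }f(x)\ne f(y).$$

$\mathrm{Adv}(f)$ is the minimum of $\max_x\sum_i\gamma(x,i)$ over all weight schemes.

The bounded-error quantum query complexity of $f$ is $\Omega(\mathrm{Adv}(f))$ [9]. If an AND/OR/NOT formula with $L$ leaves computes $f$ on $D$, then $\mathrm{Adv}(f)\le\sqrt L$ [10, Theorem 24].

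We also use the Collatz–Wielandt bound: if $N\ge0$, $w>0$ and $Nw\le rw$, then $N$ has spectral radius at most $r$.

## 3 Limits of Reasoning Robustness

*What prevents an MLN from being robust?* Raising the weight of a world protects it but endangers its neighbors of the opposite label. We first remove zero weights and then quantify this conflict.

**Lemma 1 (Softening).** Suppose an MLN has $\mathcal E_\delta\le e$, and let $0<\theta<\min_i\delta_i$. Then some MLN with $1\le w\le\theta^{-n}$ has $\mathcal E_{\delta-\theta}\le e$.

*Proof.* Replace $a_b(y)$ by $\sum_Ta_b(y^T)\theta^{|T|}$. The new total weights are positive and change by a factor of at most $1/\theta$ along each edge, so we can rescale them as required. By (1), the new error at $t$ equals the old error at the odds $(t_i+\theta)/(1+\theta t_i)\le t_i+\theta$. ∎

**Lemma 2.** If an MLN has $w>0$ and $\mathcal E_\delta\le e<1/2$, then $N_\delta w\le\frac{e}{1-2e}\,w$.

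*Proof.* Since $w>0$, the error bound extends by continuity to $0\le t\le\delta$. Fix $x\in D$ and $i\in S(x)$. By (1),

$$\partial_i\big[B_x-(1-e)W_x\big](t)=G_{x^i}(t')-(1-e)W_{x^i}(t')\ge0.$$

Let $c_x$ equal $\delta$ on $S(x)$ and zero elsewhere. Comparing the values at $0$ and $c_x$ gives

$$-(1-e)w(x)\le B_x(c_x)-(1-e)W_x(c_x)\le-(1-2e)W_x(c_x).$$

Substituting $W_x(c_x)=w(x)+(N_\delta w)(x)$ proves the claim. ∎

**Theorem 1 (Lower bound).** Every knowledge base satisfies

$$\mathrm{OPT}_\delta(f)\ge\frac{\rho_\delta}{1+2\rho_\delta}.$$

If $f$ is total and monotone, then $\mathrm{OPT}_\delta(f)\ge\min\{\frac12,\frac{\rho_\delta}{1+\rho_\delta}\}$.

*Proof.* Consider an MLN with $\mathcal E_\delta=e<1/2$. By Lemma 1 and the continuity of $\rho_\delta$, it suffices to treat $w>0$. Lemma 2 gives $\rho_\delta\le e/(1-2e)$, which is the first claim.

For the second, put $r=e/(1-e)<1$, $g(x)=a_{f(x)}(x)$ and $b(x)=a_{1-f(x)}(x)$. By monotonicity, flipping any nonempty subset of $S(x)$ changes the label. So the inequalities $B_x(c_x)\le rG_x(c_x)$ read $b+N_\delta g\le r(g+N_\delta b)$. Hence

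$$N_\delta(g-rb)\le rg-b\le r(g-rb).$$

At $t=0$ we have $b\le rg$, so $g-rb>0$. Therefore $\rho_\delta\le r$. ∎

## 4 Constructing Robust Markov Logic Networks

### 4.1 Total Knowledge Bases

Lemma 2 tests only one attack per world. For total $f$, passing that test suffices against all attacks.

**Lemma 3.** If $f$ is total, $w>0$ and $N_\delta w\le rw$, then $\mathcal E_\delta(M_{f,w})\le r/(1+r)$.

*Proof.* We show $B_x(t)\le rG_x(t)$ for all $x$ and all $0\le t\le\delta$, by induction on the size of the support of $t$. If the support lies in $S(x)$, then

$$B_x(t)\le(N_\delta w)(x)\le rw(x)\le rG_x(t).$$

Otherwise the support contains some $i$ with $f(x^i)=f(x)$. By (1), $B_x(t)=B_x(t')+t_iB_{x^i}(t')$, and the same identity holds for $G$. Apply the induction hypothesis at $x$ and at $x^i$. ∎

**Theorem 2 (Optimal MLN).** For every total $f$,

$$\frac{\rho_\delta}{1+2\rho_\delta}\ \le\ \mathrm{OPT}_\delta(f)\ \le\ \min\Big\{\frac12,\frac{\rho_\delta}{1+\rho_\delta}\Big\}.$$

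The upper bound is an equality if $f$ is monotone.

*Proof.* For $r>\rho_\delta$, the vector $w=\sum_{k\ge0}(N_\delta/r)^k\mathbf 1$ is positive and satisfies $N_\delta w=r(w-\mathbf 1)\le rw$. Apply Lemma 3 and Theorem 1. ∎

**Corollary 1 (Plain encoding).** For total $f$ and scalar $\delta$, put $r=(1+\delta)^{s(f)}-1$. Then

$$\frac r{1+2r}\le\mathcal E_\delta(M_{f,1})\le\frac r{1+r}.$$

In particular, the plain encoding has tolerance $\Theta(1/s(f))$.

*Proof.* The largest row sum of $N_\delta$ is $r$. Apply Lemmas 2 and 3 with $w=\mathbf 1$. ∎

Thus optimizing the MLN replaces the largest row sum of $N_\delta$ by its spectral radius. Although the matrix is exponentially large, the MLN need not be.

**Proposition 1 (Polynomial size).** Let $f$ be total, and suppose some MLN has $\mathcal E_{\delta+\theta}\le e<1/2$, where $\theta>0$. From a circuit for $f$ and rational $\delta,\theta,e$, one can construct in polynomial time an MLN with $\mathcal E_\delta\le2e$.

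Its interior variables describe a short sequence of sensitive flips (Appendix A).

### 4.2 General Knowledge Bases

Indication and exclusion rules make some worlds inadmissible, and Lemma 3 then no longer applies. The next construction works for every $D$.

**Theorem 3 (Adversary MLN).** Let $\gamma$ be an optimal weight scheme for $f$, and let $Q=\mathrm{Adv}(f)$. There is a single MLN such that, for all $x\in D$ and all $t\in(0,\infty)^n$,

$$\mathrm{err}(x,t)\le2\Big(Q\sum_i\gamma(x,i)\,t_i^2\Big)^{1/2}.$$

Hence $\mathrm{OPT}_\delta(f)\le2\delta\,\mathrm{Adv}(f)$ for scalar $\delta$. For total $f$, the factor $2$ can be dropped.

*Proof sketch.* A convexity argument extends the labels and the scheme to inadmissible worlds. We then run the random walk that flips coordinate $i$ of $y$ with probability proportional to $\gamma(y,i)$. Each world is weighted by the *square root* of its stationary probability. Cauchy–Schwarz and stationarity bound the bad weight by a small multiple of the total weight. Appendix B has the full proof.

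Evaluating this certificate requires no inference oracle. Together with Theorem 1 and $\rho_\delta\ge\delta\lambda(f)$, it gives the following.

**Corollary 2.** The best tolerance of an MLN for $f$ lies between $1/(6\,\mathrm{Adv}(f))$ and $1/\lambda(f)$. In particular, it is at least $1/(6\sqrt L)$ for formulas with $L$ leaves, and at most $1/\sqrt{s(f)}$.

### 4.3 Examples

**Theorem 4 (Read-once formulas).** Let $f$ be an AND/OR/NOT formula in which every attribute occurs exactly once, and let $\Delta=(\sum_i\delta_i^2)^{1/2}$. Then

$$\mathrm{OPT}_\delta(f)=\min\Big\{\frac12,\frac\Delta{1+\Delta}\Big\}.$$

For $\Delta\le1$, the optimum is attained by an MLN of linear size with linear-time inference.

The proof is in Appendix C. For a conjunction, the optimal MLN asserts that at most one attribute is false. Most worlds violate this rule, so maximum-likelihood weight learning would reject it on any data containing such a world.

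The plain encoding of an $n$-fold conjunction has certified error $1-(1-C)^n$ when sensor errors are at most $C$. This is below $1/2$ exactly when $C<1-2^{-1/n}$. The optimal threshold is $1/(1+\sqrt n)$.

Suppose the sensors are smoothed with Gaussian noise of scale $\sigma$, and each gives the truth clean confidence $\Phi(z)$. A threshold $C$ then certifies the input radius $\sigma(z-\Phi^{-1}(1-C))$ [1, 6]. For $n=25$, optimizing the MLN raises this from about $\sigma(z-1.92)$ to about $\sigma(z-0.97)$, with the same sensors.

Appendix C also proves that the bound $1/\lambda$ is sharp up to a constant for a large class of rules, but not for all rules.

**Proposition 2.** Let $\delta$ be scalar.

1. Let $f(x)$ indicate whether the set $x$ spans a fixed further element of a matroid. Then $\rho_\delta=\delta\lambda(f)$. This covers undirected reachability and the rule "at least $k$ of $n$", which has $\lambda=\sqrt{k(n-k+1)}$.
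2. Let $f$ be the indicator of the Hamming code of length $n=2^m-1$, where $m\ge3$. Then $\lambda(f)=\sqrt n$, but every MLN has tolerance at most $2m/n$.

## 5 Sensors That Are Accurate on Average

On a data distribution, an attacked sensor is occasionally wrong, so that $t_i>1$. The odds $t_i$ are exactly the exponential loss of the sensor's logit. We now bound only their means.

**Definition 4 (Average error).** $\overline{\mathcal E}_\delta(R)$ is the supremum of $\mathbb E\,\mathrm{err}_R(x,t)$ over $x\in D$ and finitely supported random vectors $t\in(0,\infty)^n$ with $\mathbb E\,t_i\le\delta$ for every $i$.

No independence is assumed, since a single attack affects all sensors.

### 5.1 General Reasoning Components

**Theorem 5 (Optimal reasoning).** For every knowledge base, with $Q=\mathrm{Adv}(f)$,

$$\frac{\delta Q}{2(1+\delta Q)}\ \le\ \inf_R\overline{\mathcal E}_\delta(R)\ \le\ \frac{\delta Q}2,$$

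where $R$ ranges over all reasoning components.

*Proof.* Write $t(x,p)$ for the error odds of reading $p$ in world $x$. If $x_i\ne y_i$, then $t_i(x,p)\,t_i(y,p)=1$.

For the upper bound, take an optimal scheme and define

$$h_b(p)=\min_{x:\,f(x)=b}\ \sum_i\gamma(x,i)\,t_i(x,p),\qquad R=\frac{h_0}{h_0+h_1}.$$

Cauchy–Schwarz and Definition 3 give $h_0h_1\ge1$, so $h_0+h_1\ge2$. Thus

$$\mathrm{err}_R(x,t)\le\tfrac12h_{f(x)}\le\tfrac12\sum_i\gamma(x,i)\,t_i.$$

Taking expectations proves the upper bound.

For the lower bound, suppose $\overline{\mathcal E}_\delta(R)=e<1/2$. For $u\in(0,\infty)^n$, let $\psi_x(u)$ be the supremum of $\mathbb E\,\mathrm{err}_R(x,t)$ subject to $\mathbb E\,t\le u$. Mixing distributions shows that $\psi_x$ is concave. It is also nondecreasing, so it has a supergradient $\gamma(x,\cdot)\ge0$ at $\delta\mathbf 1$. Hence, for all $t$,

$$0\le\mathrm{err}_R(x,t)\le e+\sum_i\gamma(x,i)(t_i-\delta).$$

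Letting $t\to0$ gives $\sum_i\gamma(x,i)\le e/\delta$.

If $f(x)\ne f(y)$, the errors of any one reading in worlds $x$ and $y$ sum to $1$. Let its odds tend to zero where $x$ and $y$ agree. For all positive values of the remaining odds,

$$1\le2e+\sum_{i:\,x_i\ne y_i}\big(\gamma(x,i)\,t_i+\gamma(y,i)/t_i\big).$$

Taking the infimum over these $t_i$ shows that $2\gamma/(1-2e)$ is a weight scheme. So $Q\le2e/(\delta(1-2e))$, which rearranges to the claim. ∎

Rounding the sensors is not optimal here. For a conjunction and $n\delta<1$, let the events "sensor $i$ has odds just above $1$" be disjoint, each with probability almost $\delta$. Rounding then errs with probability almost $n\delta$, while Theorem 5 achieves $\sqrt n\,\delta/2$.

### 5.2 Markov Logic Networks

By Theorem 3, MLNs achieve error $O(\delta\,\mathrm{Adv}(f))$ under uniform sensing certificates. Under average ones, they cannot always do so.

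**Theorem 6 (Cost of Markov logic).**

1. Every knowledge base has an MLN with $\overline{\mathcal E}_\delta\le4\delta\,\mathrm{Adv}(f)^2$.
2. For every $\eta\in(0,1)$ there is $c>0$ with the following property. For all large integers $q$, there is a knowledge base with $\mathrm{Adv}(f)\le q/c$ on which every MLN has $\overline{\mathcal E}_\delta\ge c$ at $\delta=q^{\eta-2}$.

In part 2, the component of Theorem 5 has error $O(q^{\eta-1})$, which tends to zero. Part 2 also shows that the exponent $2$ in part 1 is optimal.

*Proof sketch.* To resist a large error on one sensor, an MLN must give the true world much more weight than the corresponding neighbor. We arrange such demands around a closed walk, where they cannot all hold. The walk is stored in a part of the reading that the adversary can overwrite at a small expected cost per sensor. Appendix D has the full proof.

## 6 Related Work

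**Robustness of Learning with Reasoning.** The pipeline and its interval certification problem are due to Yang et al. [1]. CARE [3] uses variational inference, COLEP [4] certifies conformal prediction with probabilistic circuits, and Manginas et al. [5] propagate bounds through compiled circuits. Closest to our design question, Gürel et al. [2] analyze weights for two types of implication rules under conditionally independent sensor errors, and give sufficient conditions for improvement. These works analyze specific reasoning components. We know of no earlier characterization of the optimum over all MLNs or over all reasoning components.

**Complexity of Boolean Functions.** Robust polynomials [13, 14] approximate a function on the same boxes as in Definition 1. That work minimizes degree and allows high powers of each variable, whereas an MLN is a ratio of multilinear polynomials. For uniform noise, an $O(\delta s)$ bound like that of Corollary 1 appears in [15]. Spectral sensitivity and the inequality $\lambda\le\mathrm{Adv}$ come from [10, 11, 12].

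Two of our constructions borrow from quantum query complexity. Theorem 4 uses the series-parallel resistance recursion familiar from formula evaluation [17], and its test vectors follow the known $\sqrt n$ bounds for read-once formulas [12, 16]. The addressed registers in Theorem 6 are modeled on cheat sheets [18].

## 7 Conclusions

The encoding of knowledge can change the tolerance of a pipeline quadratically. We characterized the best MLN for total rules under uniform sensing certificates, and the best reasoning component for all knowledge bases under average ones.

Several questions remain. For non-total knowledge bases, our bounds on $\mathrm{OPT}_\delta$ need not match. Our general constructions do not guarantee efficient inference. We also do not know whether every total monotone rule has optimal tolerance $\Theta(1/\lambda)$.

## References

[1] Z. Yang, Z. Zhao, B. Wang, J. Zhang, L. Li, H. Pei, B. Karlaš, J. Liu, H. Guo, C. Zhang, B. Li. Improving certified robustness via statistical learning with logical reasoning. NeurIPS 2022. arXiv:2003.00120.

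[2] N. M. Gürel, X. Qi, L. Rimanic, C. Zhang, B. Li. Knowledge enhanced machine learning pipeline against diverse adversarial attacks. ICML 2021.

[3] J. Zhang, L. Li, C. Zhang, B. Li. CARE: Certifiably robust learning with reasoning via variational inference. arXiv:2209.05055.

[4] M. Kang, N. M. Gürel, L. Li, B. Li. COLEP: Certifiably robust learning-reasoning conformal prediction via probabilistic circuits. ICLR 2024.

[5] V. Manginas et al. A scalable approach to probabilistic neuro-symbolic robustness verification. arXiv:2502.03274.

[6] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[7] R. Manhaeve et al. DeepProbLog: Neural probabilistic logic programming. NeurIPS 2018.

[8] A. Ambainis. Quantum lower bounds by quantum arguments. STOC 2000.

[9] R. Špalek, M. Szegedy. All quantum adversary methods are equivalent. arXiv:quant-ph/0409116.

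[10] S. Laplante, T. Lee, M. Szegedy. The quantum adversary method and classical formula size lower bounds. arXiv:quant-ph/0501057.

[11] E. Koutsoupias. Improvements on Khrapchenko's theorem. Theoretical Computer Science, 1993.

[12] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. STOC 2021.

[13] H. Buhrman, I. Newman, H. Röhrig, R. de Wolf. Robust polynomials and quantum algorithms. arXiv:quant-ph/0309220.

[14] A. Sherstov. Making polynomials robust to noise. STOC 2012.

[15] P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. ITCS 2016.

[16] H. Barnum, M. Saks. A lower bound on the quantum query complexity of read-once functions. JCSS, 2004.

[17] S. Jeffery, S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. Quantum, 2017.

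[18] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.

## A MLNs of Polynomial Size

**Proof of Proposition 1.** Put $N=N_\delta$ and $r=2e/(1-2e)$. Lemmas 1 and 2 give a vector $\tilde w$ with $1\le\tilde w\le\theta^{-n}$ and $N\tilde w\le(r/2)\tilde w$. For $m=\lceil n\log_2(1/\theta)\rceil$, it follows that $(N/r)^m\mathbf 1\le2^{-m}\tilde w\le\mathbf 1$. Hence $w=\sum_{k<m}(N/r)^k\mathbf 1$ satisfies

$$Nw=r\big(w-\mathbf 1+(N/r)^m\mathbf 1\big)\le rw.$$

By Lemma 3, $M_{f,w}$ has certified error at most $r/(1+r)=2e$.

It remains to express $w$ compactly. Starting from $y$, flip sets $T_1,\dots,T_{m-1}$ in turn. Call the sequence *legal* if each $T_j$ lies in the sensitive set of the current world and all empty sets come last. Give each nonempty $T_j$ the factor $\delta^{T_j}/r$. Then $w(y)$ is the total weight of the legal sequences.

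Take as interior variables the bits of the $T_j$ and the gates of a polynomial-size circuit. This circuit checks legality, detects which $T_j$ are nonempty, and computes $v=f(y)$. Hard rules enforce the gates and legality. Unary weights $\log\delta_i$ and $-\log r$ supply the factors. ∎

## B MLNs from Weight Schemes

**Lemma 4 (Extension).** Let $\gamma$ be a weight scheme with row sums at most $Q$. There are a total extension $\bar f$ of $f$ and weights $\bar\gamma\ge0$ on $\{0,1\}^n\times[n]$, with row sums at most $4Q$, such that

$$\sum_{i:\,x_i\ne y_i}\sqrt{\gamma(x,i)\bar\gamma(y,i)}\ge1\qquad\text{whenever }x\in D\text{ and }f(x)\ne\bar f(y).\tag{2}$$

*Proof.* On $D$, keep $f$ and $\gamma$. Fix $y\notin D$. For $x\in D$, let $u_x=(\sqrt{\gamma(x,i)})_i$, and obtain $u'_x$ from it by zeroing the coordinates where $x_i=y_i$. Wherever two worlds differ, one of them differs from $y$. So if $f(x)=0$ and $f(\tilde x)=1$, then

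$$1\le\langle u'_x,u_{\tilde x}\rangle+\langle u_x,u'_{\tilde x}\rangle.$$

Let $z_b$ be the point of least Euclidean norm in $\mathrm{conv}\{u'_x:f(x)=b\}$. Average the inequality over independent $x$ and $\tilde x$, drawn from convex combinations that represent $z_0$ and $z_1$. Since $\|u_x\|\le\sqrt Q$, this gives $1\le\sqrt Q\,(\|z_0\|+\|z_1\|)$.

Choose $b$ with $\|z_b\|\ge1/(2\sqrt Q)$. Set $\bar f(y)=1-b$ and $\sqrt{\bar\gamma(y,i)}=z_{b,i}/\|z_b\|^2$. The row sum is $\|z_b\|^{-2}\le4Q$. Minimality of $z_b$ gives $\langle u'_x,z_b\rangle\ge\|z_b\|^2$ whenever $f(x)=b$, and this is (2). ∎

**Proof of Theorem 3.** Take $\bar f$ and $\bar\gamma$ from Lemma 4, and put $\bar Q=4Q$. If $f$ is total, use $f$, $\gamma$ and $\bar Q=Q$ instead. Increase entries of $\bar\gamma$ until every row sums to $\bar Q$. This preserves (2).

Let $\pi$ be a stationary distribution of the chain that moves from $y$ to $y^i$ with probability $\bar\gamma(y,i)/\bar Q$. Then

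$$\sum_i\bar\gamma(y^i,i)\,\pi(y^i)=\bar Q\,\pi(y).\tag{3}$$

Consider $M_{\bar f,w}$ with $w=\sqrt\pi$. For $x\in D$,

$$\begin{aligned}
B_x(t)&\le\sum_Tt^T\sqrt{\pi(x^T)}\sum_{i\in T}\sqrt{\gamma(x,i)\bar\gamma(x^T,i)}\\
&=\sum_Ut^U\sum_{i\notin U}t_i\sqrt{\gamma(x,i)}\,\sqrt{\bar\gamma(x^{U\cup\{i\}},i)\,\pi(x^{U\cup\{i\}})}\\
&\le\sum_Ut^U\Big(\sum_i\gamma(x,i)t_i^2\Big)^{1/2}\sqrt{\bar Q\,\pi(x^U)}\\
&=\Big(\bar Q\sum_i\gamma(x,i)t_i^2\Big)^{1/2}W_x(t).
\end{aligned}$$

The first line uses (2). The second substitutes $U=T\setminus\{i\}$. The third uses Cauchy–Schwarz and (3) at $y=x^U$. Dividing by $W_x(t)>0$ completes the proof. ∎

## C Proofs for the Examples

**Proof of Theorem 4.** After pushing negations to the leaves and relabeling, we may assume that the formula is monotone and has binary gates. For a node $g$, let $\Delta_g^2$ be the sum of $\delta_i^2$ over its leaves.

*Construction.* Introduce a variable for every gate, with a hard rule defining it, and let $v$ be the root. At an OR gate $g$, forbid both children from being true, and put weight $\log(\Delta_h/\Delta_g)$ on child $h$ being true. At an AND gate, do the same with "false" in place of "true". The resulting factor graph is a tree.

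Let $o_g$ be the odds of $g$ in the part of the MLN below it. Summing over children $h$,

$$o_g=\sum_h\frac{\Delta_h}{\Delta_g}\,o_h\quad\text{(OR)},\qquad\frac1{o_g}=\sum_h\frac{\Delta_h}{\Delta_g}\,\frac1{o_h}\quad\text{(AND)}.$$

Let $t_g$ be the odds against the true value of $g$. We show $t_g\le\Delta_g$ by induction, starting from the leaves.

- At a false OR gate, $t_g=\sum_h(\Delta_h/\Delta_g)t_h\le\Delta_g$.
- At an OR gate with a true child $h$, $t_g\le(\Delta_g/\Delta_h)t_h\le\Delta_g$.

AND gates are dual. The error at the root is therefore at most $\Delta/(1+\Delta)$.

*Optimality.* By Theorem 1, it suffices to show $\|A_\delta\|\ge\Delta$. We construct unit vectors $u$ and $z$, supported on the true and false inputs respectively, with $u^\top A_\delta z=\Delta$. This is immediate at a leaf. For an OR of two subformulas, take

$$z=z_1\otimes z_2,\qquad u=(\Delta_1\,u_1\otimes z_2+\Delta_2\,z_1\otimes u_2)/\Delta.$$

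Then $u^\top A_\delta z=(\Delta_1^2+\Delta_2^2)/\Delta=\Delta$. AND gates are again dual. ∎

**Proof of Proposition 2.** *Part 1.* Call the fixed element $*$, and define

$$\phi(x)=|x|-2\,\mathrm{rank}(x\cup\{*\})-f(x).$$

Flip a set $T\subseteq S(x)$ of size $k\ge1$. There are two cases.

- If $f(x)=1$, every element of $T$ is a coloop of $x$. Removing $T$ lowers $\mathrm{rank}(x)$ by $k$ and $\mathrm{rank}(x\cup\{*\})$ by $k-1$.
- If $f(x)=0$, the exchange axiom puts every element of $T$ in the span of $x\cup\{*\}$. The rank of that set is unchanged.

In both cases $\phi$ increases by $k-1$. Ordered by $\phi$, the matrix $N_\delta$ is block triangular, and its block diagonal part is $A_\delta$. So the two matrices have the same spectral radius.

*Part 2.* The sensitive edges form disjoint stars with $n$ leaves, so $\lambda=\sqrt n$.

No two codewords of weight $m$ lie in a common $(m+1)$-set. By double counting, at most a $1/(m+1)$ fraction of the $m$-sets are codewords. From a codeword, we may flip any other $m$-set and then step to the nearest codeword. Viewing $f$ as a vector and taking $\delta=2m/n$, we get

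$$N_\delta^2f\ge\tfrac12\tbinom nm\delta^{m+1}f\ge\tfrac mn\,2^mf.$$

Hence $\rho_\delta>1$, and Theorem 1 gives $\mathrm{OPT}_\delta>1/3$. ∎

## D Average Error of MLNs

**Proof of Theorem 6, part 1.** Use the plain encoding of the extension $\bar f$ from Lemma 4. Its error is $\Pr_{y\sim\mu_p}[\bar f(y)\ne f(x)]$. By (2) and Cauchy–Schwarz, this event implies $\sum_{i:\,y_i\ne x_i}\gamma(x,i)\ge1/(4Q)$. Since $\Pr[y_i\ne x_i]\le t_i$, Markov's inequality gives

$$\mathrm{err}(x,t)\le4Q\sum_i\gamma(x,i)\,t_i.$$

Taking expectations proves the claim. ∎

**Proof of Theorem 6, part 2.** Fix an even integer $m>24/\eta$. Put

$$\ell=2m+24,\qquad c=\frac1{2\ell},\qquad\tau=q^{-2},\qquad K=q^{24/m}.$$

*The knowledge base.* A world consists of an address $\alpha\in\{0,1\}^q$, an array $u\in\{0,1\}^{q^2}$, and a register $r_\beta\in\{0,1\}^{q^2}$ for each address $\beta$. It is admissible if $d(u,r_\alpha)\le m$, where $d$ is Hamming distance. Its label is $|\alpha|+d(u,r_\alpha)\bmod2$.

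Give each address bit weight $1$. Give the $i$th bits of $u$ and $r_\alpha$ weight $q$ if they differ, and weight $1/q$ otherwise. All other weights are zero.

Two worlds with different addresses satisfy the condition of Definition 3. If they have the same address and different labels, some position $i$ is a mismatch in exactly one of them. They then differ on one of the two bits at position $i$, and the weights of that bit multiply to $1$. Hence $\mathrm{Adv}(f)\le(2m+3)q\le q/c$.

*A random closed walk.* Choose $\alpha_0$ uniformly, and a uniformly random geodesic of length $12$ from it, ending at $\alpha_1$. Independently choose $u_0$ uniformly, and a uniformly random geodesic of length $m$ from it, ending at $u_1$. Fill the registers as follows:

- those within distance $4$ of $\alpha_j$ hold $u_j$, for $j=0,1$;
- the other registers on the address geodesic hold $u_0$;
- all remaining registers hold zero.

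Keep the registers fixed and start at $(\alpha_0,u_0)$. Along the geodesics, move the array to $u_1$, then the address to $\alpha_1$, then the array back to $u_0$, and finally the address back to $\alpha_0$. This gives a closed walk $x_0,\dots,x_\ell=x_0$ of admissible worlds. Since $m$ is even, the label alternates at every step.

*Every MLN fails somewhere on the walk.* Let $\kappa_k=K$ for array steps and $\kappa_k=\tau$ for address steps. Then $\prod_k\kappa_k=K^{2m}\tau^{24}=1$.

Define a reading $p_k$ by its error odds relative to $x_k$. They equal $(\tau+\kappa_k)/(1+\tau\kappa_k)$ on the coordinate flipped at step $k$, and $\tau$ elsewhere.

Fix an MLN and put $P(x)=Z_1^x(\tau\mathbf 1)-Z_0^x(\tau\mathbf 1)$. By (1), $R(p_k)-1/2$ has the sign of $P(x_k)+\kappa_kP(x_{k+1})$. Put $z_k=(2f(x_k)-1)P(x_k)$. Since the labels alternate,

$$|R(p_k)-f(x_k)|<\tfrac12\quad\Longrightarrow\quad z_k>\kappa_kz_{k+1}.$$

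If this held for every $k$, chaining the inequalities would give $z_0>z_0$. So on every realization of the walk, some step has error at least $1/2$. Consequently, some fixed $k$ satisfies $\mathbb E\,|R(p_k)-f(x_k)|\ge c$.

*The reading is within budget.* If $k$ is an address step, take $x_k$ as the true world. All odds are then at most $2\tau$.

If $k$ is an array step at address $\alpha_j$, take as the true world $x_k$ with every register at distance more than $4$ from $\alpha_j$ reset to zero. This world is admissible and has the same label. It carries exactly the information $\alpha_j$, $u_j$ and the current array.

Condition on this world. Reversing either geodesic preserves its distribution, so the following bounds hold for both values of $j$ and all large $q$.

- The next array coordinate is uniform among at least $q^2-m$ positions. So every array bit has expected odds at most $\tau+K/(q^2-m)$.
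- The address geodesic is uniform among those leaving $\alpha_j$. A given reset register lies on it with probability at most $1/\binom q5$, and within distance $4$ of its other end with probability $O(q^4)/\binom q{12}$. These sum to at most $q^{-4}$. The register's bits have odds at most $1/\tau$ in these cases and $\tau$ otherwise, so their expected odds are at most $2\tau$.
- All other bits have odds $\tau$.

Since $24/m<\eta$, all these conditional means are at most $q^{\eta-2}$ for large $q$. For some value of the true world, the conditional expected error is at least $c$. Therefore $\overline{\mathcal E}_\delta\ge c$ at $\delta=q^{\eta-2}$. ∎
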